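# On the Cost of Bootstrap Exploration in Linear Systems with Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrapping the residuals of a fitted model is an attractive way to explore an unknown linear quadratic system, and it has been credited with the same square root regret as input perturbation. We show that the two methods can differ exponentially in the dimension. On stable, fully actuated, well-conditioned systems, the bootstrap policy has nearly linear regret at an exponentially long horizon. The gap persists asymptotically: for almost every system, we bound the constant in front of $\sqrt n$ from below through the singular values of the transition matrix. With $r$ inputs, a transition matrix of rank $k$, and episodes growing at rate $\beta$, the same obstruction forces a constant of order $\beta^{r/(4k)}$ on every consistent policy that acts on models which fit the data. We show that this exponent is sharp, and determine the order of misfit needed to escape it.

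## I. Introduction

Several exploration schemes give regret of order $\sqrt n$, up to logarithmic factors, in $n$ steps of interaction with an unknown linear quadratic (LQ) system. They include optimism [2], posterior sampling [3], [4], additive randomization of the estimate [3], and input perturbation [5]. For the last one, the dependence on dimension is known as well. On well-conditioned systems with $p$ states and $r$ inputs, its leading term is $\sqrt{r^2pn}$ up to logarithms, even if the model is updated only when time doubles [5].

Faradonbeh, Tewari, and Michailidis [1] proposed to explore through the residual bootstrap. At the times $\lceil\beta^m\rceil$, their policy simulates the fitted model with resampled residuals, fits a second model to the simulation, and applies the optimal gain of that model. For every $\beta>1$, they state an almost sure regret bound of $O(\sqrt n\log^2 n)$ after stabilization, with an unspecified constant. We ask whether this can be improved to a bound that is polynomial in the dimension.

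Existing lower bounds do not decide the question. Those in [5]–[7] apply to all policies, so they are polynomial in the dimension on well-conditioned systems. The known exponential lower bounds need systems that are hard to control [8], or a learner with no stabilizing gain [9]. Two other lines of work are closer in spirit. The rank of the transition matrix determines which models share an optimal gain and closed loop [3], extending [10]. In linear bandits with adversarial contexts, low regret requires a number of policy switches that grows with the dimension [11]. Here there is no adversary, and in a square system a single gain can excite every input.

We show that the answer is negative. The obstruction lies in the Riccati equation. If the transition matrix has rank $k$, a model that fits the data can only change the optimal gain by a matrix of rank essentially $k$. Thus an episode explores $k$ input directions, and by the time all of them have been visited, time has grown by the factor $\beta^{r/k}$. We turn this into a finite time example, an instance-wise bound for the bootstrap, and a bound with sharp exponent for all consistent policies whose models fit the data.

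Section II formulates the problem, and Section III describes the policies. Section IV presents the results, which are proved in the appendices.

*Notation.* $A'$ is the transpose of $A$. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_1$ for the first coordinate vector. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the number $\kappa$ in Assumption 1, and **not on the dimensions**. Constants in $O(\cdot)$ may depend on everything except time, and $\widetilde O(\cdot)$ also hides powers of $\log n$.

## II. Setting and Problem Formulation

The state $x(t)\in\mathbb R^p$ and the input $u(t)\in\mathbb R^r$ satisfy
$$x(t+1)=A_0x(t)+B_0u(t)+\xi(t+1). \tag{1}$$
Here $x(0)$ is fixed, and the $\xi(t)$ are independent standard Gaussian vectors, a special case of the noise in [1]. The parameter $\theta_0=[A_0,B_0]\in\mathbb R^{p\times q}$, $q=p+r$, is unknown. A policy chooses $u(t)$ as a measurable function of the history and an independent random seed. The cost at time $t$ is $x(t)'Q_xx(t)+u(t)'Q_uu(t)$, with known positive definite $Q_x,Q_u$.

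For a stabilizable $\theta=[A,B]$, let $P=P(\theta)$ be the positive definite solution of the Riccati equation, and put
$$H=Q_u+B'PB,\quad G(\theta)=-H^{-1}B'PA,\quad F(\theta)=[I_p,G(\theta)']',\quad D=\theta F(\theta). \tag{2}$$
We use the standard identities
$$P=Q_x+G'Q_uG+D'PD,\qquad Q_uG+B'PD=0. \tag{3}$$
Write $G^\star=G(\theta_0)$ and $F^\star=F(\theta_0)$. As in [1], the regret $\mathcal R_n$ is the cost of the policy over $t<n$, minus the cost of the feedback $G^\star$ under the same noise.

**Assumption 1.** The parameter $\theta_0$ is stabilizable, and $\beta$, $\|\theta_0\|$, $\|P(\theta_0)\|$, $\|Q_x^{\pm1}\|$, $\|Q_u^{\pm1}\|$ are at most $\kappa$.

**Definition 1.** If $\mathcal R_n=o(n)$ almost surely, the *regret constant* of the policy at $\theta_0$ is
$$\mathcal K(\theta_0)=\inf\Big\{K>0:\ \liminf_{n\to\infty}\mathbb P\big(\mathcal R_n\le K\sqrt n\big)\ge \tfrac34\Big\}.$$
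Otherwise the policy fails to attain the optimal average cost, and we set $\mathcal K(\theta_0)=\infty$.

Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $A_0$, and let $\sigma_{p+1}=0$. For a subspace $\mathcal N\subset\mathbb R^p$ of codimension $k\ge1$, define the linear space
$$\Theta_{\mathcal N}=\{[A,B]:\ Ax=0\text{ for all }x\in\mathcal N\},$$
with its Lebesgue measure. Almost all of its members have $\operatorname{rank}A=k$. By (2), their optimal gains vanish on $\mathcal N$.

**Problem 1.** Does the bootstrap policy admit a square root regret bound that is polynomial in $q$?

**Problem 2.** How small can $\mathcal K$ be made by replacing the bootstrap with another way of selecting a model that fits the data?

## III. Algorithms

Fix $\beta>1$. The update times are $n_m=\lceil\beta^m\rceil$, and episode $m$ is the interval $n_m\le t<n_{m+1}$. An *episodic policy* selects a model $\widehat\theta_{n_m}$ at time $n_m$ and applies the gain $g_m=G(\widehat\theta_{n_m})$ throughout the episode. Arbitrary gains may be used during an almost surely finite initial period, and in episodes whose model is not stabilizable.

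Let $G_t$ be the gain used at time $t$, and let $F_t=[I_p,G_t']'$. Put $z(t)=[x(t)',u(t)']'$ and $U_n=\sum_{t<n}z(t)z(t)'$. The least squares estimate $\widetilde\theta_n$ minimizes $\sum_{t<n}\|x(t+1)-\theta z(t)\|^2$. Ties in all regressions are broken by any measurable rule.

### A. Residual Bootstrap

The *bootstrap policy* of [1] selects its model at an update time $n$ as follows.

**Algorithm 1: BOOTSTRAP** [1]

1. Compute the residuals $x(t+1)-\widetilde\theta_nz(t)$, $t<n$, and subtract their average.
2. Draw $\widehat\xi(1),\dots,\widehat\xi(n)$ independently and uniformly from the centered residuals.
3. Set $\widehat x(0)=x(0)$ and $\widehat x(t+1)=\widetilde\theta_nF_t\widehat x(t)+\widehat\xi(t+1)$.
4. Return a minimizer $\widehat\theta_n$ of $\sum_{t<n}\|\widehat x(t+1)-\theta F_t\widehat x(t)\|^2$.

### B. Faithful Policies

The *misfit* of a model is its residual sum of squares in excess of the minimum:
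$$\Gamma_n=\big\|(\widehat\theta_n-\widetilde\theta_n)U_n^{1/2}\big\|_F^2. \tag{4}$$

**Definition 2.** An episodic policy is *faithful* at $\theta_0$ if $\widehat\theta_n\to\theta_0$ and $\Gamma_n/\sqrt n\to0$ in probability, along the update times.

The condition on the misfit is weak. The usual confidence ellipsoids only allow $\Gamma_n=O(\log n)$. For a bootstrap policy with sublinear regret and $\lambda_{\min}(U_n)\ge\log^2n$, Lemma 5 shows that $\Gamma_n$ is bounded in probability.

### C. Policy Design

The next policy is used to show sharpness. Fix $\mathcal N$ of codimension $k$, and let $E\in\mathbb R^{p\times k}$ have orthonormal columns spanning $\mathcal N^\perp$. Fix a stabilizable $\theta_*=[A_*,B_*]\in\Theta_{\mathcal N}$ with $\operatorname{rank}A_*=k$, and a small closed Frobenius ball $\mathcal B\subset\Theta_{\mathcal N}$ around it. For $\theta\in\mathcal B$ and small $Y\in\mathbb R^{r\times k}$, Appendix E provides a model
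$$\Psi(\theta,Y)=\theta+N[-G(\theta),I_r],\qquad N=O(\|Y\|),\qquad G(\Psi(\theta,Y))=G(\theta)+YE'. \tag{5}$$

Let $J=\lceil\sqrt{r/k}\rceil$. Distribute the $r$ coordinate vectors of $\mathbb R^r$ among the columns of $S_1,\dots,S_{J^2}\in\mathbb R^{r\times k}$, and set the remaining columns to zero. Put $\mu=q(\beta-1)^{-1/2}\beta^{(J^2+J+1)/4}$.

**Algorithm 2: CYCLIC PROBING**

Use the model $\theta_*$ until a large fixed update time, and set $\check\theta=\theta_*$, $\check B=B_*$. Then proceed in rounds of $J+1$ episodes. In a round starting at time $\nu$, let $g=G(\check\theta)$ and $\alpha=\mu^{1/2}\nu^{-1/4}$.

1. Use $\check\theta$ for one episode. Let $\check D_0$ be the least squares estimate of the closed-loop matrix from this episode alone.
2. For each of the next $J$ matrices $S_l$, in cyclic order, use $\Psi(\check\theta,\alpha S_l)$ for one episode, and compute $\check D_l$ in the same way. Overwrite the columns of $\check B$ selected by $S_l$ with the corresponding columns of $(\check D_l-\check D_0)E/\alpha$.
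3. Let $\check\theta$ be the point of $\mathcal B$ nearest to $[\check D_0-\check Bg,\ \check B]$.

## IV. Theoretical Results

We begin with an example. Let $p=r=d$, $Q_x=Q_u=I_d$, $x(0)=0$, and
$$A_0=\tfrac18e_1e_1',\qquad B_0=I_d+e_1b',\qquad b\perp e_1,\quad \|b\|\le\tfrac18. \tag{6}$$
To exclude a poor initialization as the cause of failure, we give the bootstrap a warm start that excites every direction. It lasts until an update time $t_0=n_{m_0}$, and applies the gain $0$ in its first half and $I_d/4$ in its second half.

**Theorem 1.** *For every $\beta>1$ there are $c,d_0>0$, depending only on $\beta$, with the following property. Let $d\ge d_0$, $t_0\ge d^8$, and $n=n_{m_0+d-2}$. For some system (6), with probability at least $3/4$, all closed-loop matrices of the bootstrap policy before time $n$ have norm at most $1/2$, and*
$$\mathcal R_n\ge c\,n/t_0 .$$

For the smallest admissible $t_0$, $\log n$ is of order $d$, while
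$$\mathcal R_n\ge c\,n/d^8\ge c\,d^{-4}\beta^{d/2}\sqrt n .$$
Hence no bound of the form $\operatorname{poly}(q,\log n)\sqrt n$ holds, which settles Problem 1. Input perturbation satisfies such a bound on the same systems [5].

The next result shows that the loss does not disappear with time or with another initialization, and that exact rank deficiency is not needed.

**Theorem 2.** *Consider the bootstrap policy with any initial period. For Lebesgue almost every $\theta_0\in\mathbb R^{p\times q}$ satisfying Assumption 1,*
$$\mathcal K(\theta_0)\ \ge\ c\,\sigma_1\max_{1\le k\le p}\ \min\Big\{\beta^{r/(4k)},\ \frac{\sigma_1}{q^3\sigma_{k+1}}\Big\}.$$

For example, let $p=r=d$, and keep $\beta$, $\kappa$, and $\sigma_1>0$ fixed. On the open set where $\sigma_2<q^{-3}\beta^{-d/4}\sigma_1$, the bound is of order $\beta^{d/4}$. If the singular values merely decay geometrically, the choice $k=\lceil\sqrt d\rceil$ gives a bound exponential in $\sqrt d$.

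We turn to Problem 2. The policy in the next theorem may know $\mathcal N$.

**Theorem 3.** *Let $\mathcal N$ have codimension $k$, and consider any episodic policy. For almost every $\theta_0\in\Theta_{\mathcal N}$ that satisfies Assumption 1 and at which the policy is faithful,*
$$\mathcal K(\theta_0)\ge c\,\sigma_1\,\beta^{r/(4k)}.$$

So, among faithful policies on this schedule, the exponential factor survives other resampling schemes, inflated perturbations, posterior sampling, and optimism.

The exponent arises as follows. Suppose that the regret is about $K\sqrt n$. Some input direction has not been explored since time $n\beta^{-r/k}$, so the information about it is at most of order $K\sqrt n\,\beta^{-r/(2k)}$. But regret $K\sqrt n$ requires information of order $\sqrt n/K$ in every direction. Comparing the two gives $K^2\gtrsim\beta^{r/(2k)}$.

**Theorem 4.** *Let $\theta_*$ be as in Section III-C and satisfy Assumption 1. It has a neighborhood in $\Theta_{\mathcal N}$ on which the following hold for every $\theta_0$.*

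*(i) Algorithm 2 is faithful, has $\Gamma_n=\widetilde O(1)$ almost surely, and satisfies*
$$\mathcal K(\theta_0)\le Cq^2(\beta-1)^{-1/2}\,\beta^{\frac r{4k}+\frac54\sqrt{r/k}}.$$

*(ii) If $B_*$ has full column rank, there is an episodic policy with $\widehat\theta_n\to\theta_0$ and $\Gamma_n=O(\sqrt n)$ almost surely, for which $\mathcal K(\theta_0)\le Cq^2(\beta-1)^{-1/2}$.*

By (i), the coefficient $1/4$ in Theorem 3 cannot be increased. By (ii), the misfit $o(\sqrt n)$ in Definition 2 cannot be relaxed to $O(\sqrt n)$. To avoid the exponential factor, a consistent policy must act on models whose log-likelihood falls short of the maximum by order $\sqrt n$. Additive randomization [3], which perturbs all entries of the estimate by about $n^{-1/4}$, acts on such models.

The results also quantify the computation that faithful policies need. When $k\le r$ and $\sigma_1$ is bounded below, a polynomial regret constant forces $\log\beta\lesssim(k/r)\log q$, while $\beta=1+k/r$ suffices for Algorithm 2. Up to a factor $\log q$, the required number of model updates is therefore $(r/k)\log n$.

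## V. Concluding Remarks

For a fixed rate $\beta$, the regret bound of the bootstrap policy cannot be made polynomial in the dimension, even on systems where input perturbation is efficient. The cause is shared by all faithful policies, for which $r/(4k)$ is the exact leading exponent.

Our upper bounds are local and concern policies designed for the purpose. We have not shown that the bootstrap itself attains this exponent. It also remains open whether the bootstrap has a polynomial constant under more frequent updates, such as the determinant doubling rule of [2].

## Appendix A: Auxiliary Results

Define
$$\varepsilon(t)=u(t)-G^\star x(t),\qquad \ell_n=\sum_{t<n}\|\varepsilon(t)\|^2,\qquad V_n=\sum_{t<n}x(t)x(t)'.$$
The matrices $P,D,H$ are evaluated at $\theta_0$ unless another parameter is indicated.

By (3), $\|G^\star\|\le C$ and $D'PD\preceq(1-\kappa^{-2})P$. Thus $D$ contracts the norm $(x'Px)^{1/2}$, and $X=\sum_{t\ge0}D^tD'^t$ satisfies $I\preceq X\preceq CI$. Also by (3),
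$$PD=(P^{-1}+B_0Q_u^{-1}B_0')^{-1}A_0, \tag{6}$$
so the $i$-th singular value of $PD$ lies in $[c\sigma_i,C\sigma_i]$. For $\Delta=[\Delta_A,\Delta_B]$ we have $\Delta z(t)=\Delta F^\star x(t)+\Delta_B\varepsilon(t)$, and hence
$$\Big|\|\Delta U_n^{1/2}\|_F-\|\Delta F^\star V_n^{1/2}\|_F\Big|\le\|\Delta\|\,\ell_n^{1/2}. \tag{7}$$

The first lemma is a version of the regret decomposition in [3], with dimension-free constants.

**Lemma 1.** *For every policy, every $n$, and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
$$c\ell_n-\varrho\le\mathcal R_n\le C\ell_n+\varrho,\qquad \varrho=C\big(\|x(0)\|^2+p+\log(1/\delta)\big).$$
*Moreover, almost surely, $\|V_n/n-X\|\le C\big(\ell_n/n+\sqrt{\ell_n/n}\big)+o(1)$.*

*Proof.* Let $x^\star$ be the optimal trajectory, $y=x-x^\star$, and $v=u-G^\star x^\star=G^\star y+\varepsilon$. Since $y(0)=0$ and $y(t+1)=Dy(t)+B_0\varepsilon(t)$, the sequence $y$ is predictable and $\sum_{t\le n}\|y(t)\|^2\le C\ell_n$. Together with $\varepsilon=v-G^\star y$, this shows that
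$$\mathcal Q_n=\sum_{t<n}\big(y(t)'Q_xy(t)+v(t)'Q_uv(t)\big)\in[c\ell_n,C\ell_n].$$
By (3), $Q_x=P-D'PA_0$ and $G^{\star\prime}Q_u=-D'PB_0$. The cross terms in the regret therefore telescope, giving
$$\mathcal R_n=\mathcal Q_n-2x^\star(n)'Py(n)+2\sum_{t=1}^n\xi(t)'Py(t).$$

For fixed $\lambda>0$, the exponential martingale bounds the last sum in absolute value by $C\lambda\ell_n+\lambda^{-1}\log(4/\delta)$, with probability $1-\delta/2$. The middle term is at most $C\lambda\ell_n+\lambda^{-1}\|x^\star(n)\|^2$ in absolute value. The vector $x^\star(n)$ is Gaussian, with mean $D^nx(0)$ and covariance at most $CI$. A small constant $\lambda$ gives the first claim.

The second claim follows from the bound on $y$ and the ergodic limit $n^{-1}\sum_{t<n}x^\star(t)x^\star(t)'\to X$. ∎

Taking $\delta=n^{-2}$ shows that, almost surely, $\mathcal R_n=o(n)$ if and only if $\ell_n=o(n)$. The next derivative formula also appears in [5].

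**Lemma 2.** *Uniformly over $\theta$ in a compact set of stabilizable parameters, and with $H,P,D$ evaluated at $\theta$, as $\Delta\to0$,*
$$G(\theta+\Delta)-G(\theta)=-H^{-1}\Delta_B'PD+O\big(\|\Delta F(\theta)\|+\|\Delta\|^2\big).$$

*Proof.* The maps $P,G$ are smooth on the open set of stabilizable parameters. This follows from the implicit function theorem, since the linearized Riccati operator $Z\mapsto Z-D'ZD$ is invertible.

Write $\Delta=\Delta_B[-G,I]+[\Delta F(\theta),0]$. Along the first summand, $\dot D=B\dot G$. Differentiating the first identity in (3), and using the second, gives $\dot P=D'\dot PD$, so $\dot P=0$. Differentiating the second gives $H\dot G=-\Delta_B'PD$. ∎

The following estimate is classical [12].

**Lemma 3.** *Almost surely, $\|(\widetilde\theta_n-\theta_0)U_n^{1/2}\|_F^2=O(\log(n+\ell_n))$.*

*Proof.* The left side is $\operatorname{tr}(W_nU_n^+W_n')$, where $W_n=\sum_{t<n}\xi(t+1)z(t)'$ and $U_n^+$ is the pseudoinverse. By [13, Theorem 1], with probability $1-\delta$, a given row $w_n$ of $W_n$ satisfies
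$$w_n(I+U_n)^{-1}w_n'\le\log\det(I+U_n)+2\log(1/\delta)\quad\text{for all }n.$$
The range of $U_n$ is eventually constant, so its positive eigenvalues are bounded away from zero. Thus $U_n^+\preceq O(1)(I+U_n)^{-1}$. Finally, $\operatorname{tr}U_n=O(n+\ell_n)$ by Lemma 1. ∎

**Lemma 4.** *Let $y(t+1)=D_ty(t)+\zeta(t+1)$, where $D_t$ is adapted. Suppose that the $\zeta(t)$ are identically distributed, centered, and independent of the past, with covariance at least $\frac34I$. If $\mathbb E\|\zeta(t)\|^4\le\omega^2$ and $\mathbb E\|D_ty(t)\|^2\le\omega$, then over any $L$ consecutive times,*
$$\mathbb P\Big(\sum y(t)y(t)'\not\succeq\tfrac L2I\Big)\le C\omega^2/L .$$

*Proof.* We may assume $L\ge6$. Discard the first time, and use
$$y(t+1)y(t+1)'\succeq\zeta(t+1)\zeta(t+1)'+D_ty(t)\zeta(t+1)'+\zeta(t+1)y(t)'D_t'.$$
After the noise covariance is subtracted, the right sides are martingale differences with mean squared Frobenius norm at most $C\omega^2$. Failure requires their sum to have norm at least $L/8$. Apply Chebyshev's inequality. ∎

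**Lemma 5.** *Suppose that the bootstrap policy has $\mathcal R_n=o(n)$ almost surely. Then for every $\tau>0$, along the update times,*
$$\limsup_n\mathbb P\big(\lambda_{\min}(U_n)\ge\log^2n,\ \Gamma_n>\tau\big)\le Cpq/\tau .$$

*Proof.* Fix a typical path, and consider only update times with $\lambda_{\min}(U_n)\ge\log^2n$. By the reverse Fatou lemma, it suffices to bound the upper limit of the conditional resampling probability along these times. Write $\widehat{\mathbb E}$ for the corresponding expectation.

By Lemma 1, the state Gram matrix of episode $i$ is $L_i(X+o(1))$, where $L_i=n_{i+1}-n_i$. Since $\ell_n=o(n)$, it follows that $g_i\to G^\star$. With $M_n=\sum_{t<n}F_tF_t'$, we also get $U_n\preceq CM_n+O(1)I$. Hence $\lambda_{\min}(M_n)\to\infty$, and eventually $U_n\preceq CM_n$.

By Lemma 3, $\widetilde\theta_n\to\theta_0$, and the residuals differ from the noise by vectors whose squared norms sum to $O(\log n)$. So the resampling law has covariance tending to $I$ and bounded fourth moments.

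The matrices $\widetilde\theta_nF_t$ are uniformly bounded. For large $n$, and all $t$ beyond a time independent of $n$, they contract the $P$-norm by a factor $1-c$. Consequently $\widehat{\mathbb E}\|\widehat x(t)\|^2=O(1)$ uniformly, and $\widehat{\mathbb E}\,\widehat x(t)\widehat x(t)'\preceq CI$ beyond a time independent of $n$. Thus $\widehat U_n=\sum_{t<n}F_t\widehat x(t)\widehat x(t)'F_t'$ satisfies $\widehat{\mathbb E}\,\widehat U_n\preceq CM_n$ for large $n$.

Given $\delta>0$, apply Lemma 4 to all surrogate episodes beyond a large fixed index. Since the numbers $1/L_i$ are summable over these episodes, for large $n$ we have
$$\widehat U_n\succeq\tfrac12M_n-O(1)I\succeq\tfrac14M_n$$
with conditional probability at least $1-\delta$.

On this event, $\widehat\theta_n-\widetilde\theta_n=\widehat W\widehat U_n^{-1}$, where $\widehat W=\sum_{t<n}\widehat\xi(t+1)\widehat x(t)'F_t'$. Therefore $\Gamma_n\le C\|\widehat WM_n^{-1/2}\|_F^2$. Orthogonality of martingale differences gives
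$$\widehat{\mathbb E}\|\widehat WM_n^{-1/2}\|_F^2=\widehat{\mathbb E}\|\widehat\xi(1)\|^2\,\operatorname{tr}\big(M_n^{-1}\widehat{\mathbb E}\,\widehat U_n\big)\le Cpq.$$
Apply Markov's inequality and let $\delta\to0$. ∎

The last lemma says that small regret requires information in every direction, including directions that depend on the data. It combines the nearly invisible perturbations of [5], [10] with the classical device of averaging over the parameter, as in Le Cam's treatment of superefficiency [14]. Define
$$\lambda_n=\min\{w'U_nw:\ w=(w_1,w_2)\in\mathcal N^\perp\times\mathbb R^r,\ \|w\|=1\}.$$
For $\mathcal N=\{0\}$, this is $\lambda_{\min}(U_n)$.

**Lemma 6.** *Let $\mathcal A\subset\Theta_{\mathcal N}$ be a compact set of positive measure whose members satisfy Assumption 1. Suppose that a unit vector $\eta$ satisfies $\|\eta'P(\theta)D(\theta)\|\ge s>0$ on $\mathcal A$. Let $\overline{\mathbb P}$ be the joint law when $\theta_0$ is uniform on $\mathcal A$. For every policy and all $a,b,\tau>0$:*

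*(i) $\displaystyle\limsup_n\overline{\mathbb P}\big(\ell_n\le a\sqrt n,\ \lambda_n\le b\sqrt n\big)\le C\sqrt{ab}/s$.*

*(ii) If $\mathcal N=\{0\}$, then*
$$\limsup_n\overline{\mathbb P}\big(\ell_n\le a\sqrt n,\ \lambda_n\ge b\sqrt n,\ \|(\widetilde\theta_n-\theta_0)U_n^{1/2}\|_F^2>\tau\big)\le pq/\tau.$$

*Proof.* The data are the seed and $x(1),\dots,x(n)$. With respect to the law of the seed times Lebesgue measure, their density is
$$\varphi(\theta)=(2\pi)^{-np/2}\exp\Big(-\tfrac12\sum_{t<n}\|x(t+1)-\theta z(t)\|^2\Big).$$
Let $\mathcal A^h$ be the closed $h$-neighborhood of $\mathcal A$ in $\Theta_{\mathcal N}$. Its measure tends to that of $\mathcal A$ as $h\to0$.

(i) By Lemma 1 and dominated convergence, we may add the condition $V_n\succeq nI/2$. Fix data with this property and with $\lambda_n\le b\sqrt n$, and let $w$ attain $\lambda_n$. Define
$$\mathcal T=\Big\{\theta\in\mathcal A:\ \sum_{t<n}\|u(t)-G(\theta)x(t)\|^2\le a\sqrt n\Big\}.$$
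The gains of any two members of $\mathcal T$ differ by at most $\rho=\sqrt{8a}\,n^{-1/4}$. For $\theta\in\mathcal T$, the identity
$$w'z(t)=w'F(\theta)x(t)+w_2'\big(u(t)-G(\theta)x(t)\big)$$
gives $\|w'F(\theta)\|=O(n^{-1/4})$. In particular, $\|w_2\|\ge c$ for large $n$.

Put $h=b^{-1/2}n^{-1/4}$, and note that $\eta w'\in\Theta_{\mathcal N}$. For $\theta\in\mathcal T$ and $|\gamma|\le2h$, Lemma 2 yields
$$G(\theta+\gamma\eta w')-G(\theta)=-\gamma H^{-1}w_2\eta'PD+O(|\gamma|n^{-1/4}),$$
with $H,P,D$ evaluated at $\theta$. For large $n$, uniformly in the data, the norm of this difference is at least $cs|\gamma|$. Thus every segment of length $2h$ in the direction $\eta w'$ meets $\mathcal T$ in a set of diameter at most $C\rho/s$.

Along this direction, $\log\varphi$ is quadratic, with second derivative $-\lambda_n\ge-h^{-2}$. Pairing $\gamma$ with $-\gamma$ gives
$$\varphi(\theta)\le\frac{\sqrt e}{2h}\int_{-h}^h\varphi(\theta+\gamma\eta w')\,d\gamma.$$
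Integrate over $\mathcal T$ and change variables to get
$$\int_{\mathcal T}\varphi\le\frac{C\rho}{sh}\int_{\mathcal A^h}\varphi\le\frac{C\sqrt{ab}}s\int_{\mathcal A^h}\varphi.$$
Integrating over the data and dividing by the measure of $\mathcal A$ proves (i).

(ii) Fix $h>0$. By Lemma 3, we may restrict to data with $\lambda_n\ge b\sqrt n$ and $\widetilde\theta_n\in\mathcal A^h$. For such data, $\varphi$ is proportional to a Gaussian density in $\theta$, under which $\|(\widetilde\theta_n-\theta)U_n^{1/2}\|_F^2$ has mean $pq$. This density gives mass $1-o(1)$ to $\mathcal A^{2h}$. So the integral of $\varphi$ over the set where the quadratic form exceeds $\tau$ is at most $(1+o(1))(pq/\tau)\int_{\mathcal A^{2h}}\varphi$. Integrate over the data, let $n\to\infty$, and then let $h\to0$. ∎

## Appendix B: Proof of Theorem 1

Here constants depend only on $\beta$, and $d$ is large. The two halves of the warm start and the following $d-2$ episodes form $d$ blocks. Number them $1,\dots,d$, and denote their lengths and gains by $L_i$ and $g_i$. Then $L_i\ge ct_0$ and $L_i\le CL_{i-1}$. Put $f_i=[I,g_i']'$ and $M_i=\sum_{l\le i}L_lf_lf_l'$. The warm start ensures that $M_i\succeq ct_0I$ for $i\ge2$.

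**Step 1: a regression estimate.** Consider any system $y(t+1)=\theta F_ty(t)+\zeta(t+1)$ with $y(0)=0$ and $\|\theta F_t\|\le1/2$, whose gain is fixed at the start of each block. Let its noise be i.i.d. and centered, with
$$\tfrac34I\preceq\mathbb E\zeta\zeta'\preceq2I,\qquad\mathbb E\|\zeta\|^4\le Cd^2. \tag{8}$$
We claim that the following holds with probability at least $1-C/d^2$. Every block Gram matrix $V^{(l)}=\sum_{t\in\text{block }l}y(t)y(t)'$ is at least $L_lI/2$. Moreover, for every $i\ge2$, the error $\Delta$ of least squares on the first $i$ blocks satisfies
$$\tfrac12\|\Delta M_i^{1/2}\|_F^2\le\sum_{t\in\text{blocks }1,\dots,i}\|\Delta F_ty(t)\|^2\le d^5. \tag{9}$$

Indeed, $\mathbb E\|y(t)\|^2\le Cd$, so Lemma 4 gives the Gram bounds except with probability $Cd^3/t_0$. They imply the first inequality in (9). The middle term is the squared norm of the projection of the noise onto the regression space. It can only increase if every block is given its own unrestricted closed-loop matrix. With $W_l=\sum_{t\in\text{block }l}\zeta(t+1)y(t)'$, it is therefore at most
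$$\sum_l\|W_l(V^{(l)})^{-1/2}\|_F^2\le2\sum_l\|W_l\|_F^2/L_l.$$
The last sum has mean at most $Cd^3$, and Markov's inequality proves the claim.

**Step 2: the real and surrogate systems.** Fix a system (6). Temporarily replace by zero every gain of norm greater than $1/4$. All closed-loop matrices then have norm at most $13/32$, so Step 1 applies to the real system.

By (9) and Chebyshev's inequality, with probability $1-C/d$ the following hold at every update time considered:

- The estimate satisfies $\|\widetilde\theta-\theta_0\|\le Cd^{-3/2}$.
- The empirical mean and second moment matrix of the noise are within $1/d$ of $0$ and $I$, and the average of $\|\xi(t)\|^4$ is at most $4d^2$.
- The residuals differ from the noise by vectors whose squared norms sum to at most $d^5$.

The sample size is at least $d^8$, so these properties imply (8) for the resampling law. They also give $\|\widetilde\theta F_t\|\le1/2$.

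Apply Step 1 conditionally to each surrogate system for which these properties hold, and take a union bound. With probability $1-C/d$, the error $\Delta_i$ of the bootstrap model $[\widehat A_i,\widehat B_i]$ for block $i$ satisfies $\|\Delta_iM_{i-1}^{1/2}\|_F^2\le8d^5$, for all $i\ge3$. Hence
$$\|\Delta_i\|\le Cd^{-3/2},\qquad\|\Delta_if_{i-1}\|^2\le8d^5/L_{i-1}. \tag{10}$$

For any model with $\|A\|\le1/2$, comparison with zero input gives $P\preceq\frac43I$. Also, $\|(I+Y'Y)^{-1}Y'\|\le1/2$ for $Y=P^{1/2}B$. So (2) implies
$$\|G(\theta)x\|\le\|Ax\|\quad\text{for all }x. \tag{11}$$
By (10), $\|\widehat A_i\|\le1/4$. Thus no gain is replaced on this event, and the conclusions hold for the original policy.

**Step 3: a neglected input direction.** Let $\Pi=I-e_1e_1'$. Since $A_0\Pi=0$,
$$\widehat A_i\Pi=\Delta_if_{i-1}\Pi-(\widehat B_i-B_0)g_{i-1}\Pi.$$
By (10) and (11), the numbers $\chi_i=\sqrt{L_i}\,\|g_i\Pi\|$ satisfy $\chi_i\le Cd^{5/2}+\chi_{i-1}/2$ for $i\ge3$. Since $\chi_1=0$ and $\chi_2\le\sqrt{t_0}$, we get $\sum_i\chi_i^2\le Ct_0$.

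On a block starting at time $t_i$, the dynamics of the real system give
$$\|V^{(i)}\|^{1/2}\le\|x(t_i)\|+\tfrac12\|V^{(i)}\|^{1/2}+\Big\|\sum_{t\in\text{block }i}\xi(t+1)\xi(t+1)'\Big\|^{1/2}.$$
By the inequalities of Markov and Chebyshev, $\|V^{(i)}\|\le CL_i$ for all $i$, except with probability $C/d$.

Choose a unit vector $v$ orthogonal to the $d-1$ vectors $e_1,g_3e_1,\dots,g_de_1$. On every block, including the warm start, $v'u(t)=v'g_i\Pi x(t)$. We have shown that, with probability $1-C/d$,
$$V_n\succeq\tfrac n2I,\qquad\min_{v\perp e_1,\ \|v\|=1}\ \sum_{t<n}(v'u(t))^2\le Ct_0. \tag{12}$$

**Step 4: the regret.** For (6), the Riccati solution is $P=\operatorname{diag}(P_{11},1,\dots,1)$, with $1\le P_{11}\le4/3$. The optimal gain is $ge_1'$, where $g$ minimizes
$$\|g\|^2+\|\Pi g\|^2+P_{11}\big(\tfrac18+(e_1+b)'g\big)^2.$$
The first order conditions give
$$G^\star=-\gamma\,(e_1+b/2)\,e_1',\qquad\gamma^{-1}=8\big(1+P_{11}^{-1}+\|b\|^2/2\big)\in[14,17].$$
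Thus $b=2\Pi g/(e_1'g)$ is a Lipschitz function of $G^\star$, with an absolute constant.

Now draw $b$ from $N(0,\Pi/t_0)$. With probability $1-C/d$, both $\|b\|\le1/8$ and (12) hold. The posterior of $b$ is Gaussian on $e_1^\perp$, with precision $t_0\Pi+\sum_{t<n}\Pi u(t)u(t)'\Pi$. The event (12) depends only on the data. On it, the posterior variance in some direction is at least $c/t_0$.

On the same event, consider the values of $b$ with $\|b\|\le1/8$ for which $\ell_n\le\delta n/t_0$. Their optimal gains differ by at most $\sqrt{8\delta/t_0}$, so they form a set of diameter at most $C\sqrt{\delta/t_0}$. Its posterior mass is at most $C\sqrt\delta$.

For a small constant $\delta$, it follows that some system (6) has $\mathbb P(\ell_n>\delta n/t_0)\ge0.9$. By Lemma 1, $\mathcal R_n\ge c\ell_n-Cd$ with probability $0.9$. Since $n/t_0\ge\beta^{d-2}/2$, the term $Cd$ is negligible. Intersecting with the event of Step 2 completes the proof. ∎

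## Appendix C: Proof of Theorem 2

Take $\mathcal N=\{0\}$. Suppose that, for some $k$, the asserted inequality with constant $c_0$ fails on a set of positive measure. By a countable partition and inner regularity, this set contains a compact $\mathcal A$ of positive measure on which each of $\sigma_1,\sigma_{k+1}$ varies by at most a factor of two. By (6), we may also arrange that one unit vector $\eta$ satisfies $\|\eta'PD\|\ge c\sigma_1$ on $\mathcal A$.

Put $s=\min_{\mathcal A}\sigma_1>0$ and $\bar s=\max_{\mathcal A}\sigma_{k+1}$. On $\mathcal A$,
$$\mathcal K<K:=8c_0\,s\min\{\beta^{r/(4k)},\ s/(q^3\bar s)\}.$$
Let $j=\lceil r/k\rceil-1$, so that $jk<r$. Write $n=n_m$, and let $m\to\infty$. For $a=CK$, Lemma 1 and Fatou's lemma show that the event
$$\ell_{n_{m-j}}\le a\sqrt{n_{m-j}},\qquad\ell_n\le a\sqrt n \tag{13}$$
has $\overline{\mathbb P}$-probability at least $1/2-o(1)$.

Let $i$ range over $m-j,\dots,m-1$, and put $a_i=2a\beta^{(m-i)/2}$. On (13), we have $\ell_{n_i}\le a_i\sqrt{n_i}$. Apply Lemma 6(i) at time $n$ with failure probability $1/10$, and at each $n_i$ with failure probability $1/(10r)$. This gives
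$$\lambda_n\ge\frac{cs^2\sqrt n}a,\qquad\lambda_{n_i}\ge\frac{cs^2\sqrt{n_i}}{r^2a_i}. \tag{14}$$
Next, apply Lemmas 5 and 6(ii) at each $n_i$ with $\tau=Cpqr$, each with failure probability $1/(10r)$. Lemma 5 is applicable because $\mathcal K<\infty$ on $\mathcal A$. For $\Delta_i=\widehat\theta_{n_i}-\theta_0$, we obtain
$$\|\Delta_iU_{n_i}^{1/2}\|_F^2\le Cq^3. \tag{15}$$
Thus (13)–(15) hold together with probability at least $1/10-o(1)$. By Lemma 1, we may also assume that $tI/2\preceq V_t\preceq CtI$ for $t=n_{m-j},\dots,n_m$. Fix such an outcome.

From (14) and (15),
$$n_i\|\Delta_i\|^2\le Cq^5a\sqrt n/s^2. \tag{16}$$
In particular, $\|\Delta_i\|=O(n^{-1/4})$, and (7) gives $\|\Delta_iF^\star\|=O(n^{-1/2})$. By Lemma 2,
$$g_i-G^\star=-H^{-1}\Delta_{i,B}'PD+O(n^{-1/2}).$$

Using (6), write $PD=Y+Z$, with $\operatorname{rank}Y\le k$ and $\|Z\|\le C\bar s$. Since $jk<r$, some unit vector $v\in\mathbb R^r$ satisfies $v'H^{-1}\Delta_{i,B}'Y=0$ for all $j$ values of $i$. Therefore
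$$\|v'(g_i-G^\star)\|\le C\bar s\,\|\Delta_i\|+O(n^{-1/2}).$$
The vector $w=(-G^{\star\prime}v,\ v)$ has norm at least one, and $w'z(t)=v'\varepsilon(t)$. Hence
$$\lambda_n\le\sum_{t<n}(v'\varepsilon(t))^2\le\ell_{n_{m-j}}+C\sum_in_i\|v'(g_i-G^\star)\|^2. \tag{17}$$
Insert (13), (14), and (16), divide by $\sqrt n$, and let $m\to\infty$. The result is
$$\frac{cs^2}a\le a\beta^{-j/2}+\frac{Cq^6a\bar s^2}{s^2}.$$
Since $j\ge r/k-1$ and $\beta\le\kappa$, this implies $K\ge cs\min\{\beta^{r/(4k)},s/(q^3\bar s)\}$, with $c$ independent of $c_0$. For small $c_0$, this contradicts the definition of $K$. ∎

## Appendix D: Proof of Theorem 3

Suppose that the inequality with constant $c_0$ fails on a set of positive measure where the policy is faithful. As in Appendix C, choose a compact subset $\mathcal A\subset\Theta_{\mathcal N}$ of positive measure on which $\sigma_1\in[s,2s]$ and $\|\eta'PD\|\ge cs$. Put $K=2c_0s\beta^{r/(4k)}$, and keep the notation $a,j,n,i,\Delta_i$.

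Again, (13) has probability at least $1/2-o(1)$. All the following statements are restricted to this event, and $o_P$ refers to $\overline{\mathbb P}$.

Faithfulness, Lemma 3, and dominated convergence give $\|\Delta_i\|=o_P(1)$ and $\|\Delta_iU_{n_i}^{1/2}\|_F=o_P(n^{1/4})$. By (7) and Lemma 1,
$$\|\Delta_iF^\star\|=o_P(n^{-1/4}).$$
Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Since $A_0\Pi=0$ and $G^\star\Pi=0$, the transition matrix of the model satisfies $\widehat A_i\Pi=\Delta_iF^\star\Pi$. The factor $H^{-1}B'P$ in (2) is bounded on a neighborhood of $\mathcal A$. Consequently,
$$(g_i-G^\star)\Pi=g_i\Pi=o_P(n^{-1/4}).$$

Each matrix $(g_i-G^\star)(I-\Pi)$ has rank at most $k$. Choose a unit vector $v$ orthogonal to the columns of all $j$ of them. Since $G^{\star\prime}v\in\mathcal N^\perp$, inequality (17) remains valid, and gives
$$\lambda_n\le a\sqrt{n_{m-j}}+o_P(\sqrt n).$$
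Lemma 6(i), with $b=2a\beta^{-j/2}$, now implies $1/2\le Ca\beta^{-j/4}/s\le Cc_0$. This is false for small $c_0$. ∎

## Appendix E: Proof of Theorem 4

**Construction of $\Psi$.** For $\theta\in\Theta_{\mathcal N}$, the model $\theta+N[-G(\theta),I]$ also belongs to $\Theta_{\mathcal N}$. Its gain is therefore determined by its product with $E$. By Lemma 2, the derivative of this product at $N=0$ is $N\mapsto-H^{-1}N'PDE$. At $\theta_*$ this map is onto $\mathbb R^{r\times k}$, since $PDE$ has rank $k$ by (6). The implicit function theorem gives (5), uniformly near $\theta_*$.

**Almost sure estimates.** Let $\theta_0$ lie in the relative interior of $\mathcal B$. If $\mathcal B$ is small and the rounds start late enough, all closed-loop matrices contract the $P$-norm by a factor $1-c$. Thus $\operatorname{tr}V_n=O(n)$ almost surely, and $\mathbb E\|x(t)\|^2\le Cp$ for large $t$.

Let $L_i=n_{i+1}-n_i$. By Lemma 4 and the Borel–Cantelli lemma, the state Gram matrix of episode $i$ is eventually at least $L_iI/2$. The Frobenius error of its closed-loop estimate is then at most
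$$\delta_i=\frac2{L_i}\Big\|\sum_{t\in\text{episode }i}\xi(t+1)x(t)'\Big\|_F,\qquad\text{where}\quad\mathbb E\delta_i^2\le\frac{Cp^2}{L_i}\ \text{ for large }i. \tag{18}$$
Another use of the Borel–Cantelli lemma gives $\delta_i=\widetilde O(n_i^{-1/2})$.

Within a round, the closed loop of a probing episode differs from that of the first episode by exactly $\alpha B_0S_lE'$. So the new columns of $\check B$ have error at most $(\delta_i+\delta_{i'})/\alpha$, where $i,i'$ are these two episodes. It follows that $\check B$, $\check\theta$, and all models and gains in use at time $n$ have errors $\widetilde O(n^{-1/4})$. In particular, $\ell_n=\widetilde O(\sqrt n)$ and $\mathcal R_n=o(n)$.

Eventually, the projection in step 3 of Algorithm 2 is simply the projection onto $\Theta_{\mathcal N}$. Then $\check\theta[I,g']'=\check D_0EE'$, which is within $\widetilde O(n^{-1/2})$ of $A_0+B_0g$. Hence
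$$(\check\theta-\theta_0)F^\star=(\check\theta-\theta_0)[I,g']'+(\check B-B_0)(G^\star-g)=\widetilde O(n^{-1/2}). \tag{19}$$
A probing model adds $N(G^\star-G(\check\theta))=\widetilde O(n^{-1/2})$ to the left side. By (7) and Lemma 3, every model in use therefore has misfit $\widetilde O(1)$. This proves faithfulness.

**The regret constant.** Let $\check B_i$ and $\alpha_i$ be the values at the start of the round containing episode $i$. By Lemma 1, the episode Gram matrices are eventually at most $CL_iI$. Lemma 2 and (19) give, almost surely,
$$\ell_n\le C\sum_{i:\,n_i<n}L_i\big(\|\check B_i-B_0\|_F^2+k\alpha_i^2\big)+\widetilde O(1).$$

Every column of $\check B_i$ comes from a round that started at most $(J+1)^2$ episodes before episode $i$. The current round started at most $J$ episodes before it. Replace the column errors by their bounds $(\delta_l+\delta_{l'})/\alpha$, which changes only finitely many terms in the wrong direction. By (18), for large $i$ the resulting bound on the bracket has mean at most
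$$\frac C{\sqrt{n_i}}\Big(\frac{q^3\beta^{(J+1)^2/2}}{(\beta-1)\mu}+q\mu\beta^{J/2}\Big)\le\frac{Cq^2\beta^{(J^2+3J+1)/4}}{\sqrt{(\beta-1)\,n_i}}.$$
We have $\sum_{n_i<n}L_in_i^{-1/2}\le C\sqrt n$ and $J^2+3J+1\le r/k+5\sqrt{r/k}+5$. Markov's inequality and Lemma 1 prove (i).

**Part (ii).** Consider the derivative of $G$ at $\theta_*$ on the whole of $\mathbb R^{p\times q}$. Its range contains all matrices that vanish on $\mathcal N$, as shown above. For $x\in\mathcal N$, the derivative of $G(\theta)x$ in the direction $[\Delta_A,0]$ is $-H^{-1}B_*'P\Delta_Ax$, with $H,P$ evaluated at $\theta_*$. Since $B_*'$ is onto, the derivative of $G$ is onto $\mathbb R^{r\times p}$. Hence, for small $Y\in\mathbb R^{r\times p}$, the gain $G(\check\theta)+Y$ is optimal for a model within $O(\|Y\|)$ of $\check\theta$.

Run Algorithm 2 with $J=1$ and the single probe $Y=\alpha[I_r,0]$. Estimate $B_0$ by the first $r$ columns of $(\check D_1-\check D_0)/\alpha$. The consistency and regret arguments above are unchanged, and give $\mathcal K\le Cq^2(\beta-1)^{-1/2}$. The misfit of a probing model is now $O(\alpha^2\operatorname{tr}U_n)+\widetilde O(1)=O(\sqrt n)$. ∎
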